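# A Nonlinear Hille–Yosida Theorem for Nonexpansive Semigroups in Asymptotically Smoothable Banach Spaces

Claude

*Autonomous unpublished manuscript*

Let $E$ be a real Banach space which admits an equivalent asymptotically uniformly smooth norm. Let $C\subset E$ be a separable closed convex set whose bounded subsets are relatively weakly compact, and let $D$ be a nonexpansive retract of $C$. We prove that every nonexpansive semigroup on $D$ is given by the exponential formula $T(t)z=\lim_{k}(I+(t/k)A)^{-k}z$, where $A$ is accretive, $\overline{\operatorname{dom}A}=D$, and $C\subset\operatorname{ran}(I+\lambda A)$ for all $\lambda>0$. Nonexpansiveness and accretivity refer to the given norm, which need not be smooth or strictly convex. The proof rests on a nonlinear version of Mazur's lemma for Lipschitz mappings. The result covers every equivalent norm on a superreflexive space, on $c_0$, and on a reflexive space with a weakly sequentially continuous duality mapping. It also extends to certain reflexive spaces of arbitrarily large countable Szlenk index. The case of an arbitrary reflexive space is left open.

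## 1. Introduction

Let $D$ be a nonempty subset of a real Banach space $E$. By a *nonexpansive semigroup* on $D$ we mean a family $\mathcal S=\{T(t):t\ge0\}$ of self-mappings of $D$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$ for $s,t\ge0$;

(ii) $\|T(t)x-T(t)y\|\le\|x-y\|$ for $x,y\in D$ and $t\geq 0$;

(iii) every orbit $t\mapsto T(t)x$ is continuous.

Its common fixed point set is denoted by $\operatorname{Fix}(\mathcal S)$.

To approximate common fixed points in Hilbert space, Suzuki [1] used the equation

$$y=\alpha x+(1-\alpha)T(t)y \tag{1.1}$$

with small $\alpha$ and $t$. Explicit versions followed. In particular, Wangkeeree [2] studied

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nF)T(t_n)x_n \tag{1.2}$$

for uniformly asymptotically regular semigroups on a reflexive space with a weakly sequentially continuous duality mapping. There $I-F+\gamma f$ is a contraction. The limit is described by the sunny nonexpansive retraction onto $\operatorname{Fix}(\mathcal S)$, or equivalently by the variational inequality

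$$\langle(F-\gamma f)\tilde x,\ j(z-\tilde x)\rangle\ge0,\qquad z\in\operatorname{Fix}(\mathcal S). \tag{1.3}$$

For $\alpha=t/(\lambda+t)$, equation (1.1) reads $y+\lambda(y-T(t)y)/t=x$. Thus these schemes imitate the resolvent of a generator of $\mathcal S$, and the underlying question is whether such a generator exists.

Crandall and Liggett [3] proved that an accretive operator $A$ with $\overline{\operatorname{dom}A}\subset\operatorname{ran}(I+\lambda A)$ for all $\lambda>0$ generates a nonexpansive semigroup through

$$T(t)z=\lim_{k\to\infty}\Big(I+\frac tkA\Big)^{-k}z . \tag{1.4}$$

The converse is the nonlinear Hille–Yosida problem (see [4]): is every nonexpansive semigroup on a closed convex set of the form (1.4)? Kōmura [5] solved it in Hilbert spaces, Crandall and Liggett [6] in finite-dimensional spaces, and Baillon [7] in uniformly smooth spaces. Reich [8, 9] treated reflexive spaces with a uniformly Gâteaux differentiable norm. These infinite-dimensional results depend on differentiability of the given norm. Without it the standard approximations of the generator can fail to converge even in dimension three [6], and in infinite dimensions a convergent subsequence is no longer supplied by compactness.

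In this paper we solve the problem, for separable convex sets whose bounded subsets are relatively weakly compact, under a hypothesis that depends only on the isomorphism class of $E$. It suffices that *some* equivalent norm be asymptotically uniformly smooth. This is a consequence of weak sequential continuity of the duality mapping that survives renorming, and it imposes no condition on the finite-dimensional subspaces of $E$.

The proof has two parts. First, we run the explicit iteration $x_{n+1}=\alpha_nx+(1-\alpha_n)T(t_n)x_n$ with periodic parameters on several time scales at once. Its periodic point is a Lipschitz function of the probability vector that assigns weights to the scales. Second, we prove a nonlinear Mazur lemma: a Lipschitz function of a probability vector, with relatively weakly compact range in such a space, converges *in norm* along some sequence of vectors whose supports go to infinity. The limits of the periodic points are the required resolvents.

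As consequences we obtain Kōmura's theorem on the density of the infinitesimal generator, firmly nonexpansive retractions, and solvability of (1.3), all without smoothness of the given norm.

The averaging estimate in Theorem 3.3 adapts the concentration argument of Kalton and Randrianarivony [10]. Steps 3 and 4 of Theorem 3.1 use Bénilan's integral inequalities [11] and a comparison function from Kobayashi [12]. To our knowledge, the multiscale iteration and the transfinite passage from concentration to norm convergence (Theorem 3.2) are new.

## 2. Preliminaries

We write $\mathbb N=\{1,2,\dots\}$, use $\rightharpoonup$ for weak convergence, and denote the normalized duality mapping by $J$. A set $A\subset E\times E$ is *accretive* if

$$\|y-y'\|\le\|y-y'+\sigma(v-v')\|\qquad\text{for }(y,v),(y',v')\in A,\ \sigma>0 . \tag{2.1}$$

Its resolvents $J_\lambda=(I+\lambda A)^{-1}$ are then single-valued and nonexpansive on their domains.

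A subset $D$ of $C$ is a *nonexpansive retract* of $C$ if some nonexpansive $R:C\to D$ fixes every point of $D$. A closed convex set is *boundedly weakly compact* if its bounded subsets are relatively weakly compact. For a semigroup $\mathcal S$ we put

$$\omega_z(\tau)=\max_{0\le s\le\tau}\|T(s)z-z\|.$$

**Definition 2.1.** We call $E$ *asymptotically smoothable* if it has an equivalent norm $|\cdot|$ with the following property. For each $\varepsilon>0$ there is $t>0$ such that

$$\limsup_{n\to\infty}|x+tu_n|\le1+\varepsilon t \tag{2.2}$$

whenever $|x|\le1$, $|u_n|\le1$, and $u_n\rightharpoonup0$.

*Example 2.2.* Every asymptotically uniformly smooth norm satisfies (2.2). A separable space has such an equivalent norm exactly when its Szlenk index is at most $\omega$ [13]. Uniformly smooth norms satisfy (2.2), so superreflexive spaces, and in particular uniformly convex spaces, are asymptotically smoothable [14]. So are $c_0$ and all $\ell_p$-sums of sequences of finite-dimensional spaces, $1<p<\infty$.

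Suppose that $E$ has a weakly sequentially continuous duality mapping $j$, as in [2]. If $u_n\rightharpoonup0$, then

$$\|x+u_n\|^2-\|u_n\|^2=2\int_0^1\langle x,j(u_n+sx)\rangle\,ds\longrightarrow\|x\|^2 .$$

Hence the left side of (2.2) is at most $(1+t^2)^{1/2}$, and $E$ is asymptotically smoothable.

For a set $\Gamma$, let $P(\Gamma)$ be the set of finitely supported probability vectors on $\Gamma$ with rational entries, with the $\ell_1$-distance. Put $P=P(\mathbb N)$. A sequence $\{\nu_n\}\subset P$ is *escaping* if $\min\operatorname{supp}\nu_n\to\infty$. A mapping $g:P\to E$ is *admissible* if it is Lipschitz and has relatively weakly compact range.

**Definition 2.3.** The space $E$ has the *Lipschitz–Mazur property* (LM) if, for every countable family of admissible mappings $g_j:P\to E$, there is an escaping sequence $\{\nu_n\}$ such that $\{g_j(\nu_n)\}_n$ converges in norm for every $j$.

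For an affine mapping, this conclusion is Mazur's lemma. Property (LM) clearly passes to isomorphic copies, closed subspaces, and finite powers.

The next lemma is a form of Namioka's point of continuity argument [15].

**Lemma 2.4.** *Let $K_j\subset E$, $j\in\mathbb N$, be separable weakly compact sets. Give $K=\prod_jK_j$ the product of the weak topologies, which is compact and metrizable. Every nonempty closed $W\subset K$ contains a point $y$ such that each sequence in $W$ converging to $y$ converges in norm in every coordinate.*

*Proof.* Fix $j,r\in\mathbb N$. Cover $K_j$ by countably many closed balls of diameter at most $1/r$. Their preimages in $W$ are closed. By Baire's theorem, the union of the relative interiors of these preimages is a dense open subset of $W$. Take $y$ in the intersection of these dense open sets over all $j$ and $r$. ∎

The following lemma lets us treat a weak limit as a new vertex of the simplex.

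**Lemma 2.5.** *Let $K_0\subset E$ be weakly compact, let $g:P(\Gamma)\to K_0$ be $1$-Lipschitz, and let $\gamma\notin\Gamma$. Suppose that $\sigma_n\in P(\Gamma)$ and that the limits*

$$g\big((1-t)p+t\delta_\gamma\big):=\operatorname*{w-lim}_{n\to\infty}\ g\big((1-t)p+t\sigma_n\big) \tag{2.3}$$

*exist for all $p\in P(\Gamma)$ and all rational $t\in[0,1]$. Then (2.3) is a $1$-Lipschitz extension of $g$ to $P(\Gamma\cup\{\gamma\})$, with values in $K_0$.*

*Proof.* The distance between $(1-t)p+t\sigma_n$ and $(1-t')p'+t'\sigma_n$ is at most $\|(1-t)p-(1-t')p'\|_1+|t-t'|$. This number is the distance between the corresponding points of $P(\Gamma\cup\{\gamma\})$. Now use the weak lower semicontinuity of the norm. ∎

The following known results are needed only for Corollaries 3.7 and 3.8.

**Lemma 2.6.**

(i) (See [16].) *The inequality $\|w\|\le\|w+\sigma v\|$ holds for all $\sigma>0$ if and only if $\langle v,j\rangle\ge0$ for some $j\in J(w)$.*

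(ii) (See [17].) *If $E$ is smooth, a retraction $Q$ of a closed convex set $C$ onto $D$ is sunny and nonexpansive if and only if $\langle x-Qx,j(z-Qx)\rangle\le0$ for all $x\in C$ and $z\in D$.*

(iii) (See [18, Theorem 1].) *Let $C$ be boundedly weakly compact and $\emptyset\neq D\subset C$. Suppose that for each $x\in C$ there is a nonexpansive $h:C\to C$ which fixes every point of $D$ and satisfies $h(x)\in D$. Then $D$ is a nonexpansive retract of $C$.*

(iv) (See the preprint [19].) *A commuting family of nonexpansive self-mappings of a nonempty bounded closed convex subset of a reflexive space has a common fixed point.*

## 3. Main Results

We first show that (LM) solves the generation problem, and then establish (LM).

**Theorem 3.1.** *Let $E$ have property* (LM). *Let $C\subset E$ be a nonempty separable, boundedly weakly compact, closed convex set, let $D$ be a nonexpansive retract of $C$, and let $\mathcal S$ be a nonexpansive semigroup on $D$. Then there is an accretive operator $A\subset D\times E$ with $C\subset\operatorname{ran}(I+\lambda A)$ for all $\lambda>0$ such that:*

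(i) *$\|J_\lambda z-z\|\le3\omega_z(\lambda)$ for $z\in D$, and hence $\overline{\operatorname{dom}A}=D$;*

(ii) *for $(z,w)\in A$, $t>0$, and $k\in\mathbb N$,*

$$\|T(t)z-z\|\le t\|w\|,\qquad\|T(t)z-J_{t/k}^kz\|\le\frac{t\|w\|}{\sqrt k};$$

(iii) *formula (1.4) holds for every $z\in D$, uniformly for bounded $t$;*

(iv) *$A^{-1}0=\operatorname{Fix}(\mathcal S)$.*

*Proof.* Let $R:C\to D$ be a nonexpansive retraction. Note that $D$ is closed.

*Step 1: the periodic iteration.* For $\nu\in P$, put $h(\nu)=2^{-\min\operatorname{supp}\nu}$ and define a measure on $(0,\infty)$ by

$$m_\nu=\sum_{n}\nu(n)\,2^{-n}\sum_{i\ge1}\delta_{i2^{-n}} .$$

It has finitely many atoms in each bounded interval and is $h(\nu)$-periodic. It gives mass $h(\nu)$ to every interval $(a,a+h(\nu)]$ with $a\ge0$.

Fix $x\in C$ and $\lambda>0$. A *trajectory* is a right-continuous function $u:[0,\infty)\to D$ that follows the semigroup between consecutive atoms and, at an atom $r$ of mass $\kappa$, jumps according to

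$$u(r)=R\Big((1-e^{-\kappa/\lambda})\,x+e^{-\kappa/\lambda}\,u(r-)\Big). \tag{3.1}$$

Since $R$ fixes $D$, equation (3.1) also holds at every other $r>0$, with $\kappa=0$.

The mapping $u(0)\mapsto u(h(\nu))$ is a contraction of $D$ with constant $e^{-h(\nu)/\lambda}$. Thus there is a unique $h(\nu)$-periodic trajectory $u$. Denote its initial point by $y=y_\nu(x,\lambda)$.

Let $z\in D$, let $\tau$ be a positive integer multiple of $h(\nu)$, and put $b=\max_{0\le s\le\tau}\|T(s)z-x\|$. With $\theta(t)=\exp(-m_\nu((0,t])/\lambda)$, induction over the atoms gives

$$\|u(t)-T(t)z\|\le\theta(t)\|y-z\|+(1-\theta(t))\,b,\qquad0\le t\le\tau . \tag{3.2}$$

Since $u(\tau)=y$, it follows that

$$\|y-z\|\le b+\frac{\|T(\tau)z-z\|}{1-e^{-\tau/\lambda}} . \tag{3.3}$$

Taking $\tau=1$ and $z=Rx$ in (3.2) and (3.3), we obtain a constant $M(x,\lambda)$, independent of $\nu$, such that $\|u(t)-x\|\le M(x,\lambda)$ for all $t$.

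*Step 2: convergence of the periodic points.* Let $u,u'$ be the periodic trajectories for the data $(\nu,x,\lambda)$ and $(\nu',x',\lambda')$. At a time $r$, put $a=m_\nu(\{r\})/\lambda$ and $a'=m_{\nu'}(\{r\})/\lambda'$. By (3.1),

$$\|u(r)-u'(r)\|\le e^{-a}\|u(r-)-u'(r-)\|+(1-e^{-a})\|x-x'\|+|a-a'|\,M(x',\lambda').$$

Between atoms the distance does not increase. Over $(0,1]$, the numbers $a$ sum to $1/\lambda$, and the numbers $|a-a'|$ sum to at most $\|\nu/\lambda-\nu'/\lambda'\|_1$. Both trajectories are $1$-periodic, so

$$\|y_\nu(x,\lambda)-y_{\nu'}(x',\lambda')\|\le\|x-x'\|+\frac{M(x',\lambda')}{1-e^{-1/\lambda}}\Big\|\frac\nu\lambda-\frac{\nu'}{\lambda'}\Big\|_1 . \tag{3.4}$$

By (3.3) and (3.4), each mapping $\nu\mapsto y_\nu(x,\lambda)$ is admissible. Apply (LM) to these mappings, with $(x,\lambda)$ in a countable dense subset of $C\times(0,\infty)$. By (3.4), the functions $y_\nu(\cdot,\cdot)$ are equicontinuous. We therefore obtain a single escaping sequence $\{\nu_n\}$ such that the norm limit

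$$Y(x,\lambda)=\lim_{n\to\infty}y_{\nu_n}(x,\lambda)\in D$$

exists for all $x\in C$ and $\lambda>0$. Define

$$A=\Big\{\Big(Y(x,\lambda),\ \frac{x-Y(x,\lambda)}\lambda\Big):x\in C,\ \lambda>0\Big\}.$$

Clearly $C\subset\operatorname{ran}(I+\lambda A)$.

*Step 3: accretivity.* Fix $x$ and $\lambda$. Write $y=Y(x,\lambda)$, $v=(x-y)/\lambda$, and $h_n=h(\nu_n)\to0$. Let $u_n$ be the periodic trajectory for $\nu_n$.

A jump at an atom of mass $\kappa$ has length at most $\kappa M(x,\lambda)/\lambda$. Comparing $u_n$ with the orbit of $y$ over one period gives

$$\sup_{t\ge0}\|u_n(t)-y\|\le\frac{h_nM(x,\lambda)}\lambda+\|u_n(0)-y\|+\omega_y(h_n)\longrightarrow0 .$$

Every atom of $m_{\nu_n}$ has mass $\kappa\le h_n$. Hence (3.1) takes the form

$$u_n(r)=R\big(u_n(r-)+\kappa v+\kappa\, e_n(r)\big),\qquad\sup_r\|e_n(r)\|\to0 . \tag{3.5}$$

An orbit $u_n(t)=T(t)z$, with $z\in D$, also satisfies (3.5), with $v=0$ and $e_n=0$.

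Consider two sequences $\{u_n\}$ and $\{u_n'\}$, each of one of these two kinds, with uniform limits $u,u'$ and vectors $v,v'$. Fix $\sigma>0$. At an atom $r$ of mass $\kappa\le\sigma$, put $d=u_n(r-)-u_n'(r-)$. Nonexpansiveness of $R$ and convexity of the norm give

$$\|u_n(r)-u_n'(r)\|-\|d\|\le\frac\kappa\sigma\big(\|d+\sigma(v-v')\|-\|d\|\big)+\kappa\,o(1),$$

where $o(1)\to0$ as $n\to\infty$, uniformly in $r$. Sum over the atoms in $(s,t]$. Integrals of continuous functions against $m_{\nu_n}$ over this interval converge to Lebesgue integrals, so

$$\|u(t)-u'(t)\|-\|u(s)-u'(s)\|\le\frac1\sigma\int_s^t\big(\|u-u'+\sigma(v-v')\|-\|u-u'\|\big)\,dr . \tag{3.6}$$

If both sequences consist of periodic trajectories, then $u$ and $u'$ are constant, and (3.6) is exactly (2.1). Thus $A$ is accretive and $J_\lambda x=Y(x,\lambda)$ for $x\in C$.

If instead $u'(t)=T(t)z$, then (3.6) gives, for $(y,v)\in A$, $z\in D$, and $\sigma>0$,

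$$\|y-T(t)z\|-\|y-T(s)z\|\le\frac1\sigma\int_s^t\big(\|y+\sigma v-T(r)z\|-\|y-T(r)z\|\big)\,dr . \tag{3.7}$$

*Step 4: identification of the semigroup.* Take $x=z\in D$ in (3.3), with $\tau$ a dyadic rational. Pass to the limit along $\{\nu_n\}$ and then let $\tau\to\lambda$. Since $1+(1-e^{-1})^{-1}<3$, this proves (i).

Let $(z,w)\in A$. Inequality (3.7) with $(y,v)=(z,w)$ and $s=0$ gives $\|T(t)z-z\|\le t\|w\|$. Hence the orbit of $z$ is Lipschitz. Accretivity gives $\|J_\lambda z-z\|\le\lambda\|w\|$.

Put $\varphi_k(t)=\|J_\lambda^kz-T(t)z\|$. These functions are Lipschitz, with $\varphi_0(t)\le t\|w\|$ and $\varphi_k(0)\le k\lambda\|w\|$. By (3.7) with $\sigma=\lambda$,

$$\lambda\varphi_k'+\varphi_k\le\varphi_{k-1}\quad\text{almost everywhere},\qquad k\ge1 .$$

Let $\psi_k(t)=\big((t-k\lambda)^2+k\lambda^2\big)^{1/2}$. Then $\psi_0(t)=t$ and $\psi_k(0)\ge k\lambda$. For $k\ge1$ we have $\lambda\psi_k'+\psi_k>0$ and

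$$(\lambda\psi_k'+\psi_k)^2\ge\psi_k^2+2\lambda(t-k\lambda)=\psi_{k-1}^2 .$$

Induction on $k$, with the integrating factor $e^{t/\lambda}$, yields $\varphi_k\le\|w\|\psi_k$. Taking $\lambda=t/k$ completes (ii).

Assertion (iii) follows from (i), (ii), and nonexpansiveness. Finally, (ii) gives $A^{-1}0\subset\operatorname{Fix}(\mathcal S)$. Conversely, if $z\in\operatorname{Fix}(\mathcal S)$, then $J_\lambda z=z$ by (i), so $(z,0)\in A$. ∎

We turn to property (LM). Call a continuous seminorm $q$ on $E$ *concentrating* if the following holds. For every countable family of admissible mappings and every $\varepsilon>0$, there is an escaping sequence $\{\nu_n\}$ such that, for each member $g$ of the family, $g(\nu_n)$ converges weakly to some $y_g$ and

$$\limsup_{n\to\infty}q\big(g(\nu_n)-y_g\big)\le\varepsilon\operatorname{Lip}(g).$$

The centers $y_g$ depend on $\varepsilon$ and need not have a norm cluster point as $\varepsilon\to0$. A diagonal argument therefore does not remove $\varepsilon$. The next theorem removes it.

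**Theorem 3.2.** *Let $E$ be any Banach space, and let $q_1\le q_2\le\cdots$ be concentrating seminorms on $E$. For every sequence of admissible mappings $g_j:P\to E$ there are an escaping sequence $\{\nu_n\}$ and points $y_j\in E$ such that*

$$g_j(\nu_n)\rightharpoonup y_j,\qquad q_m\big(g_j(\nu_n)-y_j\big)\to0\qquad\text{for all }j,m .$$

*Proof.* We may assume that each $g_j$ is $1$-Lipschitz. Let $K_j$ be the weak closure of $g_j(P)$. It is weakly compact and separable. Regard $g=(g_j)$ as a mapping into the compact metrizable space $K=\prod_jK_j$.

*Step 1: adjoining $\omega_1$ blocks of vertices.* Order $\Lambda=\omega_1\times\mathbb N$ lexicographically, where $\omega_1$ is the first uncountable ordinal. Put

$$B_\alpha^N=\{(\alpha,k):k\ge N\},\qquad B_\alpha=B_\alpha^1,$$

and identify $\mathbb N$ with $B_0$. For $0<\beta<\omega_1$ choose ordinals $\beta_k<\beta$ as follows. If $\beta=\alpha+1$, put $\beta_k=\alpha$. If $\beta$ is a limit, let $\beta_k$ increase to $\beta$. In either case,

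$$\alpha<\beta\quad\Longrightarrow\quad\beta_k\ge\alpha\ \text{ for all large }k . \tag{3.8}$$

By transfinite recursion we extend $g$ to a mapping $P(\Lambda)\to K$ with $1$-Lipschitz coordinates. Let $\gamma=(\beta,k)$ with $\beta>0$. Let $\Gamma$ be the countable set of predecessors of $\gamma$, and suppose that $g$ is defined on $P(\Gamma)$. Consider the mappings

$$P\ni\nu\longmapsto g_j\Big((1-t)p+t\sum_i\nu(i)\,\delta_{(\beta_k,i)}\Big),$$

where $j\in\mathbb N$, $p\in P(\Gamma)$, and $t\in[0,1]$ is rational. They form a countable family of admissible mappings, and each has Lipschitz constant at most $t$.

Apply the concentration of $q_k$ with $\varepsilon=1/k$, and extend $g$ by Lemma 2.5. We obtain $\sigma_n^\gamma\in P(B_{\beta_k})$, eventually supported in each $B_{\beta_k}^N$, such that for all $p,t,j$,

$$
\begin{gathered}
g\big((1-t)p+t\sigma_n^\gamma\big)\to g\big((1-t)p+t\delta_\gamma\big)\quad\text{in }K,\\
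\limsup_{n\to\infty}q_k\Big(g_j\big((1-t)p+t\sigma_n^\gamma\big)-g_j\big((1-t)p+t\delta_\gamma\big)\Big)\le\frac tk .
\end{gathered} \tag{3.9}
$$

Since supports are finite, nothing more is required at limit stages.

*Step 2: descent to a prescribed block.* Fix $\alpha<\omega_1$ and $m,N\in\mathbb N$. Put

$$H_\alpha^m=\{(\beta,k):\beta>\alpha,\ \beta_k\ge\alpha,\ k\ge m\},\qquad e(\mu)=\sum_{(\beta,k)\in H_\alpha^m}\frac{\mu(\beta,k)}k .$$

**Claim.** Let $\mu\in P(B_\alpha^N\cup H_\alpha^m)$, let $O\subset K$ be an open neighborhood of $g(\mu)$, and let $\eta>0$. Then there is $\nu\in P(B_\alpha^N)$ such that

$$g(\nu)\in O,\qquad q_m\big(g_j(\nu)-g_j(\mu)\big)\le e(\mu)+\eta\quad(j\le m). \tag{3.10}$$

We prove this for all $O$ and $\eta$ by transfinite induction on the largest element $\gamma$ of $\operatorname{supp}\mu$. If $\gamma\in B_\alpha^N$, take $\nu=\mu$.

Otherwise $\gamma=(\beta,k)\in H_\alpha^m$. Write $\mu=(1-t)p+t\delta_\gamma$ with $p$ supported below $\gamma$, and put $\mu_n=(1-t)p+t\sigma_n^\gamma$. For large $i$, the vertex $(\beta_k,i)$ belongs to $B_\alpha^N$ if $\beta_k=\alpha$. It belongs to $H_\alpha^m$ if $\beta_k>\alpha$, by (3.8) applied to $\beta_k$. Consequently $\mu_n\in P(B_\alpha^N\cup H_\alpha^m)$ for large $n$, and $e(\mu_n)\to e(\mu)-t/k$.

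Since $q_m\le q_k$, by (3.9) we can fix such an $n$ with $g(\mu_n)\in O$ and

$$e(\mu_n)\le e(\mu)-\frac tk+\frac\eta3,\qquad q_m\big(g_j(\mu_n)-g_j(\mu)\big)\le\frac tk+\frac\eta3\quad(j\le m).$$

The support of $\mu_n$ lies below $\gamma$. The induction hypothesis, applied to $\mu_n$, $O$, and $\eta/3$, gives (3.10). This proves the Claim.

*Step 3: stabilization.* Define nonempty closed subsets of $K$ by

$$W_\alpha=\bigcap_{N}\overline{g\big(P(B_\alpha^N)\big)} .$$

As $N$ and $O$ are arbitrary in the Claim, $g(\mu)\in W_\alpha$ for every $\mu\in P(H_\alpha^1)$. If $\alpha<\beta$, then $B_\beta^N\subset H_\alpha^1$ for large $N$. Moreover, $B_{\alpha+1}\subset H_\alpha^1$. Therefore

$$W_\beta\subset W_\alpha\quad(\alpha<\beta),\qquad g\big(P(B_{\alpha+1})\big)\subset W_\alpha . \tag{3.11}$$

Fix a countable base of $K$. Whenever $W_{\alpha+1}\ne W_\alpha$, some basic open set meets $W_\alpha$ but not $W_{\alpha+1}$. No basic set serves two different $\alpha$. Hence $W_{\alpha+1}=W_\alpha$ for some $\alpha<\omega_1$.

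Let $y=(y_j)\in W_\alpha$ be given by Lemma 2.4. Since $y\in W_{\alpha+1}$, there are $\mu_n\in P(B_{\alpha+1}^n)$ with $g(\mu_n)\to y$ in $K$. By (3.11), the points $g(\mu_n)$ themselves lie in $W_\alpha$. Thus

$$\|g_j(\mu_n)-y_j\|\to0\qquad\text{for every }j . \tag{3.12}$$

Finally, $B_{\alpha+1}^n\subset H_0^n$. Apply the Claim to $\mu_n$ with the block $B_0$, with $m=N=n$ and $\eta=1/n$, and with $O$ the open ball of radius $1/n$ about $g(\mu_n)$ in a metric for $K$. Here $e(\mu_n)\le1/n$. We obtain $\nu_n\in P(B_0^n)$ with $g(\nu_n)\to y$ in $K$ and

$$q_n\big(g_j(\nu_n)-g_j(\mu_n)\big)\le\frac2n\qquad(j\le n).$$

Together with (3.12), this completes the proof. ∎

**Theorem 3.3** (nonlinear Mazur lemma).

(i) *Every asymptotically smoothable Banach space has property* (LM).

(ii) *If $E_1\oplus\dots\oplus E_m$ has property* (LM) *for every $m$, then so do the $c_0$-sum and the $\ell_p$-sum of $\{E_m\}$, for $1<p<\infty$.*

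*Proof.* In both cases the space $E$ in question has an equivalent norm $|\cdot|$ and concentrating seminorms $q_1\le q_2\le\cdots$ such that the condition of Definition 2.1 holds for those weakly null sequences that also satisfy $q_m(u_n)\to0$ for all $m$.

In case (i), take $q_m=0$. These seminorms are concentrating by weak sequential compactness and a diagonal argument. In case (ii), let $q_m(x)$ be the norm of the projection of $x$ onto the first $m$ summands. These seminorms are concentrating by hypothesis, after passing to a subsequence to obtain weak convergence. If $q_m(u_n)\to0$ for all $m$, then the left side of (2.2) is at most $(1+t^p)^{1/p}$ in the $\ell_p$-sum, and at most $\max\{1,t\}$ in the $c_0$-sum.

We show that $|\cdot|$ is concentrating. Theorem 3.2, with every seminorm equal to $|\cdot|$, then gives (LM).

Let $g_j$ be admissible mappings, normalized to be $1$-Lipschitz for $|\cdot|$. Fix $\varepsilon>0$, take $t$ as in (2.2), and choose an integer $k\ge1/(\varepsilon t)$.

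Suppose that $|u_i|\le1$, $u_i\rightharpoonup0$, and $q_m(u_i)\to0$ for all $m$. Then, for every $S\in E$,

$$\limsup_{i\to\infty}|S+u_i|\le\max\{|S|,1/t\}+\varepsilon . \tag{3.13}$$

Indeed, put $r=\max\{|S|,1/t\}$. By convexity, (2.2) remains true with $t$ replaced by $1/r\le t$. Apply it to $x=S/r$ and multiply by $r$.

Now adjoin vertices $\gamma_1,\dots,\gamma_k$ to $\mathbb N$, one at a time. At stage $l$, apply Theorem 3.2 to the countable family

$$P\ni\nu\longmapsto g_j\big((1-s)p+s\nu\big),$$

where $j\in\mathbb N$, $p\in P(\mathbb N\cup\{\gamma_1,\dots,\gamma_{l-1}\})$, and $s\in[0,1]$ is rational. This gives an escaping sequence $\{\sigma_i^l\}_i\subset P$, which we use in Lemma 2.5 to adjoin $\gamma_l$. Put

$$\mu^{(k)}=\frac1k\sum_{l=1}^k\delta_{\gamma_l},\qquad c_j=g_j(\mu^{(k)}).$$

Fix $n$. We remove the new vertices in the order $\gamma_k,\dots,\gamma_1$. Given $\mu^{(l)}$, let

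$$\mu^{(l)}_i=\mu^{(l)}+\frac1k(\sigma_i^l-\delta_{\gamma_l}),\qquad u_{j,i}=\frac k2\Big(g_j(\mu_i^{(l)})-g_j(\mu^{(l)})\Big).$$

The Lipschitz condition gives $|u_{j,i}|\le1$. Since $\mu^{(l)}$ is supported on $\mathbb N\cup\{\gamma_1,\dots,\gamma_l\}$, the choice of $\sigma_i^l$ gives $u_{j,i}\rightharpoonup0$ and $q_m(u_{j,i})\to0$ as $i\to\infty$.

Write $S_j^{(l)}=(k/2)\big(g_j(\mu^{(l)})-c_j\big)$. By (3.13), we can take $\mu^{(l-1)}=\mu_i^{(l)}$ with $i$ so large that $\min\operatorname{supp}\sigma_i^l\ge n$ and

$$|S_j^{(l-1)}|\le\max\{|S_j^{(l)}|,1/t\}+2\varepsilon\qquad(j\le n).$$

After $k$ steps we reach $\nu_n=\mu^{(0)}\in P$, with $\min\operatorname{supp}\nu_n\ge n$ and

$$|g_j(\nu_n)-c_j|\le\frac2k\Big(\frac1t+2k\varepsilon\Big)\le6\varepsilon\qquad(j\le n).$$

Pass to a subsequence along which $g_j(\nu_n)\rightharpoonup y_j$ for every $j$. Then $|y_j-c_j|\le6\varepsilon$, and hence $\limsup_n|g_j(\nu_n)-y_j|\le12\varepsilon$. Thus $|\cdot|$ is concentrating. ∎

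Combining Theorems 3.1 and 3.3, we obtain the result announced in the title.

**Theorem 3.4.** *Let $E$ be an asymptotically smoothable Banach space, and let $C\subset E$ be a nonempty separable, boundedly weakly compact, closed convex set. Let $D$ be a nonexpansive retract of $C$. A family $\{T(t):t\ge0\}$ of self-mappings of $D$ is a nonexpansive semigroup if and only if it is given by (1.4) for an accretive operator $A$ satisfying*

$$\overline{\operatorname{dom}A}=D,\qquad C\subset\operatorname{ran}(I+\lambda A)\quad\text{for all }\lambda>0 .$$

*In particular, if $E$ is also separable and reflexive, then every nonexpansive semigroup on $E$, or on a nonexpansive retract of $E$, is generated by an $m$-accretive operator.*

*Proof.* Necessity follows from Theorems 3.1 and 3.3(i). Sufficiency is the Crandall–Liggett theorem stated in Section 1. For the last assertion, take $C=E$. ∎

*Remark 3.5.* Theorem 3.1 also applies beyond asymptotically smoothable spaces. Consider Szlenk's separable reflexive spaces [20]:

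$$X_0=\ell_2,\qquad X_{\alpha+1}=X_\alpha\oplus_1\ell_2,\qquad X_\beta=\Big(\bigoplus_{\alpha<\beta}X_\alpha\Big)_{\ell_2}\quad(\beta\text{ a countable limit ordinal}).$$

Their Szlenk indices are unbounded in $\omega_1$. The space $X_{\alpha+1}$ embeds in $X_\alpha^2$, and a finite sum of these spaces embeds in a finite power of the largest one. By Theorem 3.3 and transfinite induction, all of them have (LM).

The first corollary extends Kōmura's theorem. It requires no separability.

**Corollary 3.6.** *Let $E$ be a reflexive space with* (LM), *for example a uniformly convex space. Let $\mathcal S$ be a nonexpansive semigroup on a closed convex set $C\subset E$. For all $x\in C$ and $\lambda>0$ there is $y\in C$ with*

$$\|y-x\|\le3\omega_x(\lambda),\qquad\|T(t)y-y\|\le\frac{3\omega_x(\lambda)}\lambda\,t\quad(t\ge0).$$

*Moreover, $\lim_{t\downarrow0}(T(t)z-z)/t$ exists in norm for all $z$ in a dense subset of $C$.*

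*Proof.* The mapping $(t,z)\mapsto T(t)z$ is jointly continuous. Hence the smallest closed convex invariant set containing $x$ is separable. Apply Theorem 3.1 on this set and take $y=J_\lambda x$.

The orbit of $y$ is Lipschitz, so it is differentiable almost everywhere because $E$ is reflexive. Thus the limit exists at $z=T(s)y$ for almost every $s>0$. Such points come arbitrarily close to $x$ as $\lambda$ and $s$ tend to $0$. ∎

**Corollary 3.7.** *Let $E$, $C$, and $D$ be as in Theorem 3.1. Then there is a retraction $Q:C\to D$ which is firmly nonexpansive, that is,*

$$\|Qx-Qx'\|\le\|\sigma(x-x')+(1-\sigma)(Qx-Qx')\|\qquad(x,x'\in C,\ \sigma>0). \tag{3.14}$$

*If $E$ is smooth, then $Q$ is sunny and nonexpansive.*

*Proof.* Apply Theorem 3.1 to the semigroup $T(t)=I$ on $D$, and put $Q=J_1|_C$. Part (i) shows that $Q$ fixes $D$, and (3.14) is (2.1). Taking $x'=z\in D$ gives

$$\|Qx-z\|\le\|Qx-z+\sigma(x-Qx)\|\qquad(\sigma>0). \tag{3.15}$$

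The last assertion follows from Lemma 2.6(i) and (ii). ∎

Finally, we return to the variational inequality (1.3). This is the only result of the paper that uses the preprint [19].

**Corollary 3.8.** *Let $E$ be a separable reflexive space with* (LM), *and let $\mathcal S$ be a nonexpansive semigroup on $E$ with $\operatorname{Fix}(\mathcal S)\ne\emptyset$. Let $F,f:E\to E$ and $\gamma>0$ be such that $I-F+\gamma f$ is a strict contraction. Then there is $\tilde x\in\operatorname{Fix}(\mathcal S)$ such that, for each $z\in\operatorname{Fix}(\mathcal S)$, inequality (1.3) holds for some $j(z-\tilde x)\in J(z-\tilde x)$. If $E$ is smooth, $\tilde x$ is unique.*

*Proof.* Let $\mathcal N$ be the set of nonexpansive self-mappings of $E$ that fix every point of $\operatorname{Fix}(\mathcal S)$. It is convex, and it is compact for pointwise weak convergence. For $x\in E$, the set $\{h(x):h\in\mathcal N\}$ is therefore weakly compact and convex. It is also invariant under $\mathcal S$, so it meets $\operatorname{Fix}(\mathcal S)$ by Lemma 2.6(iv). By Lemma 2.6(iii), $\operatorname{Fix}(\mathcal S)$ is a nonexpansive retract of $E$.

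Let $Q$ be the retraction of Corollary 3.7, and let $\tilde x$ be the fixed point of the contraction $Q(I-F+\gamma f)$. Apply (3.15) with $x=\tilde x-(F-\gamma f)\tilde x$. Lemma 2.6(i) then gives (1.3).

If $E$ is smooth, add the inequalities for two solutions. Since $F-\gamma f$ is strongly accretive, the two solutions coincide. ∎

*Remark 3.9.* We have not been able to decide whether every reflexive Banach space has (LM). By Theorem 3.1, a positive answer would settle the nonlinear Hille–Yosida problem in all separable reflexive spaces. We also make no claim that the generator $A$ is unique.

## References

[1] T. Suzuki, "On strong convergence to common fixed points of nonexpansive semigroups in Hilbert spaces," *Proceedings of the American Mathematical Society*, vol. 131, pp. 2133–2136, 2003.

[2] R. Wangkeeree, "Strong convergence theorems of the general iterative methods for nonexpansive semigroups in Banach spaces," *International Journal of Mathematics and Mathematical Sciences*, vol. 2011, Article ID 643740, 2011.

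[3] M. G. Crandall and T. M. Liggett, "Generation of semi-groups of nonlinear transformations on general Banach spaces," *American Journal of Mathematics*, vol. 93, pp. 265–298, 1971.

[4] K. S. Ha and J. S. Jung, "On generators and nonlinear semigroups in Banach spaces," *Journal of the Korean Mathematical Society*, vol. 25, pp. 245–257, 1988.

[5] Y. Kōmura, "Differentiability of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 21, pp. 375–402, 1969.

[6] M. G. Crandall and T. M. Liggett, "A theorem and a counterexample in the theory of semigroups of nonlinear transformations," *Transactions of the American Mathematical Society*, vol. 160, pp. 263–278, 1971.

[7] J.-B. Baillon, "Générateurs et semi-groupes dans les espaces de Banach uniformément lisses," *Journal of Functional Analysis*, vol. 29, pp. 199–213, 1978.

[8] S. Reich, "Product formulas, nonlinear semigroups, and accretive operators," *Journal of Functional Analysis*, vol. 36, pp. 147–168, 1980.

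[9] S. Reich, "A nonlinear Hille–Yosida theorem in Banach spaces," *Journal of Mathematical Analysis and Applications*, vol. 84, pp. 1–5, 1981.

[10] N. J. Kalton and N. L. Randrianarivony, "The coarse Lipschitz geometry of $\ell_p\oplus\ell_q$," *Mathematische Annalen*, vol. 341, pp. 223–237, 2008.

[11] Ph. Bénilan, *Équations d'évolution dans un espace de Banach quelconque et applications*, thesis, Orsay, 1972.

[12] Y. Kobayashi, "Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups," *Journal of the Mathematical Society of Japan*, vol. 27, pp. 640–665, 1975.

[13] H. Knaust, E. Odell, and Th. Schlumprecht, "On asymptotic structure, the Szlenk index and UKK properties in Banach spaces," *Positivity*, vol. 3, pp. 173–199, 1999.

[14] P. Enflo, "Banach spaces which can be given an equivalent uniformly convex norm," *Israel Journal of Mathematics*, vol. 13, pp. 281–288, 1972.

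[15] I. Namioka, "Neighborhoods of extreme points," *Israel Journal of Mathematics*, vol. 5, pp. 145–152, 1967.

[16] T. Kato, "Nonlinear semigroups and evolution equations," *Journal of the Mathematical Society of Japan*, vol. 19, pp. 508–520, 1967.

[17] R. E. Bruck Jr., "Nonexpansive projections on subsets of Banach spaces," *Pacific Journal of Mathematics*, vol. 47, pp. 341–355, 1973.

[18] R. E. Bruck Jr., "Properties of fixed-point sets of nonexpansive mappings in Banach spaces," *Transactions of the American Mathematical Society*, vol. 179, pp. 251–262, 1973.

[19] OpenAI, "Fixed points of nonexpansive maps in reflexive Banach spaces," preprint, 2026, github.com/openai/math.

[20] W. Szlenk, "The non-existence of a separable reflexive Banach space universal for all separable reflexive Banach spaces," *Studia Mathematica*, vol. 30, pp. 53–61, 1968.
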